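# Peer Punishment in Master-Worker Computing: Secret Correlation from Anonymous Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the repeated master-worker game of Fernández Anta, Georgiou, Mosteiro and Pareja. An odd number $n$ of rational workers decide in each round whether to compute a task or to cheat, and they learn only how many cheated. We ask how low the others can hold the long-run average payoff of one worker. They share no initial secret and have no side channel, and the punished worker both sees and influences every count.

Assume that the master verifies rarely enough that cheating is the strict best reply when all others cheat. For a constant penalty, we prove that the punishers always do strictly better than the minmax of the constituent game. Once $n$ exceeds a (very large) absolute constant, their value is *exactly* the correlated minmax, as if they had a trusted mediator. This equality fails for $n=3,5$. For penalties proportional to the number of cheaters, scaled as $1/n$ and in an explicit range of low verification, a mediator would lower the minmax by a constant, whereas the counts lower it by $\Theta(\sqrt{\log n/n})$.

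## I. Introduction

*Motivation and prior work.* In master-worker computing, a master gives the same task to several untrusted workers, verifies their answers occasionally, and otherwise accepts the majority. Fernández Anta, Georgiou, Mosteiro and Pareja [1] proposed to let the workers discipline each other. They model the computation as a repeated game in which a deviator is held to its minmax payoff by its peers. They compute this payoff for penalties proportional to the number of cheaters, and they leave constant penalties open.

The minmax in [1] is that of a single round, which is the right threat when all actions are observed. The master of [1], however, publishes only how many workers gave each answer. Each worker therefore remembers something that is not public, namely its own past actions. This raises the question studied here: *what is the harshest peer punishment when only the counts are published?*

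It is known that imperfect monitoring can push a player below its one-round minmax [2, Exercise 5.10]. Gossner and Hörner [3] characterized the signal structures under which this never happens. Gossner and Tomala [4] computed the resulting value when the punishers observe each other's actions, and Valizadeh and Gohari [5] extended their theorem. These formulas do not apply to counts, because the punishers receive no signal that the punished worker lacks. Halpern, Pass and Seeman [6] enforce the correlated minmax by cryptographic means, against computationally bounded players. Our workers are unbounded.

*Our approach.* The punished worker, called the *target*, profits from being in the majority. The punishers therefore want their own majority to be unpredictable. They also want to avoid ties, since a tie puts the target in the majority whatever it does. Independent randomization cannot achieve both.

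Anonymity does create secrets. If two workers toss coins and the count shows that exactly one cheated, only those two know which. This is the idea of Alpern and Schneider [7]. But every round of perfect punishment consumes secrets, and setting aside a fixed fraction of rounds to make new ones would cost a fixed amount. The secrets must be renewed *during* perfect punishment, while the target interferes with the counts.

We achieve this with two observations. First, once the sum of a block of private bits is known, flipping any subset of them gives a sum of known parity. The block can then be examined many times without risking a tie. Second, a secret jump of size $J$ in the count can be arranged with $O(\log J)$ secret bits, provided that about $J^2$ workers take part. Together, they let the punishers deliver $\Omega(k)$ secret bits while consuming $O(k/\log k)$.

*Contribution.* Let $v_{\rm ind}$ and $v_{\rm cor}$ be the one-round minmax payoffs against independent and correlated punishers. Let $v_{\rm rep}$ be the minmax of the repeated game with counts. We assume, as in [1, Lemma 4], that an honest worker never has negative expected payoff. Then $v_{\rm rep}$ is also the infimum of a worker's Nash equilibrium payoffs (Section II). Our results are the following.

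- We give a protocol by which sufficiently many workers keep their majority unpredictable and untied, up to an arbitrarily small error, against any behavior of the target (Section III).
- We consider constant penalties under which cheating is the strict best reply when all others cheat. We prove that $v_{\rm rep}<v_{\rm ind}$ for all odd $n\ge3$, that $v_{\rm rep}>v_{\rm cor}$ for $n=3,5$, and that $v_{\rm rep}=v_{\rm cor}$ for $n\ge n_0$. The constant $n_0$ does not depend on the payoffs (Section IV).
- We consider proportional penalties of order $1/n$ per cheater, in an explicit range of low verification. We prove matching bounds $v_{\rm ind}-v_{\rm rep}=\Theta(\sqrt{\log n/n})$, while $v_{\rm ind}-v_{\rm cor}=\Theta(1)$ (Section V).

To our knowledge, the minmax of a repeated majority game monitored through counts had not been determined before.

*Other related work.* Renault, Scarlatti and Scarsini [8] proved a folk theorem for minority games in which only the majority action is announced. Pai, Roth and Ullman [9] and Sugaya and Wolitzky [10] bound what large discounted populations can enforce under noise. Our lower bound in Section V, like [10], divides the information in a public signal among the players. Using one block of play to prepare the randomness of the next is standard [4], [5], [11]. Other classical tools are credited where they are used.

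## II. Model

*The master-workers framework.* We use the game of [1]. There are $n=2h+1\ge3$ workers. In each round a worker is honest (action $0$), at cost $WC\ge0$, or cheats (action $1$). All cheaters return the same wrong answer. The master verifies with probability $p_{\mathcal V}\in(0,1)$. If it verifies, it pays $WB>0$ to each honest worker and penalizes each cheater. Otherwise it pays $WB$ to each member of the majority. The penalty is either *constant*, equal to $WP\ge0$, or *proportional*, equal to $WP$ times the number of cheaters. We assume throughout that $p_{\mathcal V}WB\ge WC$.

Fix a target, and let $X$ be the number of cheaters among the other $2h$ workers, the *punishers*. Subtract $p_{\mathcal V}WB-WC$ from all expected payoffs and divide by $(1-p_{\mathcal V})WB$. The payoff of the target becomes

$$u(0,X)=\mathbf 1[X\le h],\qquad u(1,X)=\mathbf 1[X\ge h]-\gamma-\lambda\,\frac{X-h}{n}. \tag{1}$$

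The parameters are given in Table I. Our assumption implies $u(1,X)\le\mathbf 1[X\ge h]$ and $\gamma\ge0$.

| Penalty | $\gamma$ | $\lambda$ |
|---|---|---|
| constant | $\dfrac{p_{\mathcal V}(WB+WP)-WC}{(1-p_{\mathcal V})WB}$ | $0$ |
| proportional | $\dfrac{p_{\mathcal V}(WB+(h+1)WP)-WC}{(1-p_{\mathcal V})WB}$ | $\dfrac{n\,p_{\mathcal V}WP}{(1-p_{\mathcal V})WB}$ |

*Table I. Normalized parameters.*

*The repeated game framework.* After each round, all workers learn the count $Y=X+a$, where $a$ is the target's action. This is the feedback of [1, Section IV]. They also learn whether the master verified. These decisions are independent of the play, so we condition on them and omit them from the notation.

A worker randomizes privately, as a function of its *view*: the past counts and its own past actions. Its payoff is the upper limit of its expected average payoffs. The target can compute every past $X$, while the punishers are told only $X+a$.

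Let $v_{\rm cor}$ be the minimum of $\max_a\mathbb E\,u(a,X)$ over all laws of $X$. Let $v_{\rm ind}$ be the minimum when the punishers act independently. Let $v_{\rm rep}$ be the infimum, over the punishers' repeated-game strategies, of the supremum of the target's payoff. Then

$$v_{\rm cor}\le v_{\rm rep}\le v_{\rm ind}.$$

The first inequality holds because the target can be *myopic*: it plays a best reply to the conditional law of $X$, and is honest when indifferent. If the master published who gave each answer, the punishers would be independent given the public history, and the repeated minmax would be $v_{\rm ind}$.

If $\gamma+\lambda h/n\ge1$, all three values are $0$. Indeed, honesty guarantees $0$, and $X=2h$ allows no more. This case contains the parameter range of [1, Lemma 4]. We study the opposite case, in which cheating is the strict best reply to $X=2h$. For proportional penalties, this is exactly the upper bound on $p_{\mathcal V}$ in [1, Lemma 1]. We write

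$$\theta=\frac{1+\gamma}{2},\qquad v^*=\frac{1-\gamma}{2}=1-\theta=\theta-\gamma .$$

Logarithms are binary unless written $\ln$, and $H_2$ is the binary entropy function.

**Lemma 1.** *The infimum of the target's payoffs over the Nash equilibria of the repeated game is $v_{\rm rep}$.*

*Proof.* In an equilibrium the target plays a best reply, so it gets at least $v_{\rm rep}$. Conversely, $u(1,0)\le0\le v_{\rm rep}<1=u(0,0)$, where the strict inequality follows by letting the punishers toss fair coins. Fix $w\in(v_{\rm rep},1)$. Let the punishers be honest, and let the target cheat on a fixed schedule that gives it average payoff $w$. After an unscheduled count, the punishers switch to strategies that hold the target below $w$.

Each punisher receives $1$ in every round, which is the largest possible payoff. A deviation of the target is noticed at once. Conditioning on its time and applying Fatou's lemma, the target cannot get more than $w$. ∎

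## III. Hiding the Majority (the punishment protocol)

Fix a large integer $k$, and let $M=\lceil10k/\log k\rceil$. We call a round ***balanced*** if, conditionally on the target's view,

$$0<|X-h|\le4k+1\ \text{ almost surely},\qquad \Pr(X>h)=\theta .$$

The protocol consumes two kinds of secrets.

- An ***$(N,J)$-coin*** is a Bernoulli bit $\sigma$, together with actions for $N$ workers of which exactly $\lfloor(N-J)/2\rfloor+J\sigma$ are cheats. Each holder needs to know only its own action. The bias of $\sigma$ is $\theta$ unless stated otherwise.
- An ***index*** is a variable $G$ with $\Pr(G=g)=2^{-g}$ for $g\ge1$, known to two workers. For any $\alpha\in[0,1)$, the $G$th binary digit of $\alpha$ is a shared bit of bias $\alpha$, as in [12].

The first lemma shows that coins are cheap to describe. It is a form of the multivariate covering lemma [13], proved here by rejection sampling in the manner of [14]. Let

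$$D(N,J)=\log(N+1)+(J+1)^2/N+1 .$$

**Lemma 2.** *Fix $1\le J\le N$ and a bias. For large $T$ there are $N$ message lengths, of sum at most $T\,D(N,J)$, and $N$ public decoding maps with the following property. A dealer who draws independent bits $\sigma_1,\dots,\sigma_T$ of that bias can, with probability $1-o(1)$ as $T\to\infty$, find one message for each holder so that the decoded actions form $(N,J)$-coins with these bits.*

*Proof.* Consider a random $N\times T$ binary matrix with rows $c_1,\dots,c_N$. Given $\sigma$, its columns are independent, and column $t$ is uniform among vectors of weight $\lfloor(N-J)/2\rfloor+J\sigma_t$. Put $d_j=1-H(c_{j,1}\mid\sigma_1,c_{1,1},\dots,c_{j-1,1})$. The standard bounds $\binom Nw\ge2^{NH_2(w/N)}/(N+1)$ and $H_2(x)\ge4x(1-x)$ give

$$\sum_jd_j=N-H(\text{column }1\mid\sigma_1)\le D(N,J)-1 .$$

Let $\varepsilon=1/(3N)$, $F_j=2^{T(d_j+\varepsilon)}$ and $f_j=2^T\Pr(c_j\mid\sigma,c_1,\dots,c_{j-1})$. By the law of large numbers, with probability $1-o(1)$ we have $f_j\le F_j$ for all $j$.

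For each $j$, draw a list of $L_j=2^{\lceil T(d_j+2\varepsilon)\rceil}$ independent uniform strings of length $T$. The dealer selects the rows in order. It scans list $j$ until it accepts an entry as $c_j$. An entry is accepted with probability $f_j/F_j$ if $f_j\le F_j$, and is rejected otherwise.

Each entry is accepted with total probability at most $1/F_j$. Hence a given $c_j$ with $f_j\le F_j$ is selected with probability at least

$$\sum_{i=0}^{L_j-1}\Bigl(1-\frac1{F_j}\Bigr)^i\frac{\Pr(c_j\mid\sigma,c_1,\dots,c_{j-1})}{F_j}\ \ge\ \bigl(1-e^{-2^{\varepsilon T}}\bigr)\Pr(c_j\mid\sigma,c_1,\dots,c_{j-1}).$$

Multiplying over $j$ and summing over the matrices with all $f_j\le F_j$, the dealer succeeds with probability $1-o(1)$. A selected matrix has positive probability given $\sigma$, so its column weights are correct. Fix lists that achieve at least the average success probability. The messages are the positions of the selected entries, and their total length is at most $T(D(N,J)-1/3)+N$. ∎

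The next lemma is the coin-weighing bound of Erdős and Rényi [15]. We write $\xi(S)=\sum_{d\in S}\xi_d$.

**Lemma 3.** *For large $k$, there are sets $S_1,\dots,S_M\subseteq\{1,\dots,k\}$ such that the sums $\xi(S_j)$ determine every $\xi\in\{-1,0,1\}^k$.*

*Proof.* Choose the sets uniformly and independently. By the Littlewood–Offord inequality [16], a difference of two such vectors with $d\ge1$ nonzero entries sums to zero on a random set with probability at most $\min(1/2,d^{-1/2})$. Separating $d\le\sqrt k$ from $d>\sqrt k$, the failure probability is at most $(5k)^{\sqrt k}2^{-M}+5^kk^{-M/4}$, which tends to $0$. ∎

The basic step of the protocol is an *exchange* (Algorithm 1). Two teams each name $k$ disjoint pairs of their workers, and each named worker has a private input bit. Let $\xi^i_d\in\{-1,0,1\}$ be the sum of the inputs of pair $d$ of team $i$, minus one, and let $s_i=\sum_d\xi^i_d$. A third team, the *shield*, holds the coins and indices. Each of these is used once.

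The remaining punishers play public padding actions. These add the public constant that makes $X$ equal to the displayed expression. Padding is possible whenever at most $h/2$ punishers are otherwise engaged and $|X-h|\le h/2$. In that case the required constant lies in $[0,3h/2]$, and at least $3h/2$ punishers are free.

> **Algorithm 1: Exchange.**
>
> 1. Both teams play their inputs. The shield plays a $((4k+2)^2,4k+2)$-coin $\sigma$, so that $X=h+(2k+1)(2\sigma-1)+s_1+s_2$.
> 2. Team 1 plays its inputs, and team 2 plays the complements of its inputs. The shield plays a new coin $\sigma'$ of the same kind, so that $X=h+(2k+1)(2\sigma'-1)+s_1-s_2$.
> 3. Team 1 *wins* if the target played different actions in these two rounds. Otherwise team 2 wins. Let $\xi$ and $s$ be the winner's vector and total.
> 4. For $j=1,\dots,M$:
>    - Under the law of $\xi$ given $s,\xi(S_1),\dots,\xi(S_{j-1})$, take the least integer $m$ with $\Pr(\xi(S_j)\ge m)\le\theta$. Take $\alpha\in[0,1)$ with $\Pr(\xi(S_j)\ge m)+\alpha\Pr(\xi(S_j)=m-1)=\theta$. Two shield workers use an index to obtain a shared bit $\beta$ of bias $\alpha$.
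>    - *Weighing round.* The winner's pairs in $S_j$ play their inputs, and its other pairs play the complements. The two shield workers play $\beta$. Here $X=h+1+2(\xi(S_j)+\beta-m)$.
>    - *Opening round.* The same two workers play $\beta$, and the shield plays a $(4,4)$-coin $\sigma''$. Here $X=h-3+2\beta+4\sigma''$.

**Lemma 4.** *Suppose that $\xi^1,\xi^2$ have public laws. Whatever the target does, the punishers can carry out Algorithm 1, and the winner and its vector become public. The counts depend on the inputs only through $\xi^1,\xi^2$. If these two vectors, the coin bits, the indices and the target's earlier view are mutually independent, then all $2M+2$ rounds are balanced.*

*Proof.* We have $|s_1\pm s_2|\le2k$. So in steps 1 and 2, a coin bit $0$ gives $X\le h-1$ and $Y\le h$, and a coin bit $1$ gives $Y\ge X\ge h+1$. The counts therefore reveal the coin bits, and hence

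$$U=s_1+s_2+a,\qquad U'=s_1-s_2+a',$$

where $a,a'$ are the target's actions. If $U+U'$ is odd, then $a+a'=1$ and $s_1=(U+U'-1)/2$. Otherwise $a=a'$ and $s_2=(U-U')/2$. Thus the winner and its total are public.

In a weighing round, the winner's pairs contribute $k-s+2\xi(S_j)$ cheaters, so the padding depends only on public data. In weighing and opening rounds $X-h$ is odd, so $Y$ determines $X$. The opening round reveals $\beta$, and the weighing round then reveals $\xi(S_j)$. Lemma 3 gives $\xi$. The displayed formulas involve the inputs only through $\xi^1,\xi^2$. Since $-k+1\le m\le k+1$, they also give $0<|X-h|\le4k+1$.

Now assume independence. Outside the weighing rounds, $X>h$ exactly when a fresh coin bit is $1$. Before a weighing round, the target's posterior on $\xi$ is the law used in step 4. Its other information concerns only the losing team, used coins and indices, and its own choices. In that round $X>h$ exactly when $\xi(S_j)+\beta\ge m$, which has probability $\theta$. ∎

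The target chooses the winner of each exchange, but it cannot prevent one from existing. Algorithm 2 turns this into private communication. Three teams take part, besides the shield. Each names $k$ disjoint pairs, consisting of a *dealer* and a *holder*, and each dealer has a message of $B$ bits.

> **Algorithm 2: Transfer.**
>
> 1. *Key races.* Two of the teams run exchanges with fresh uniform inputs, until one has won $8B$ times. The other then runs a new race of the same kind against the third team. The winners of the two races are the *finalists*. Whenever a team wins an exchange with $\xi_d=0$, pair $d$ records the dealer's input as a key bit. The holder knows this bit, which is the complement of its own input.
> 2. *Message race.* The finalists run exchanges in which each holder inputs $0$. Each dealer inputs its next undelivered message bit, XORed with an unused key bit. That key bit is discarded whether or not the team wins. A win delivers one bit to each of the team's holders. The first team with $B$ wins is *served*.

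**Lemma 5.** *Fix $k\ge32$ for which Lemma 3 holds. A transfer uses at most $34B$ exchanges. Whatever the target does, the probability that some pair runs out of key bits is $e^{-\Omega(B)}$.*

*Proof.* The three races use at most $16B$, $16B$ and $2B$ exchanges. It suffices that each pair of each finalist gets $2B$ key bits.

In an exchange of a key race, let $t=2k+s_1+s_2$ be the number of ones among the $4k$ inputs. Call the exchange *good* if $|t-2k|\le k$. By Chebyshev's inequality, it is bad with probability at most $1/k$, independently of the past. So, except with probability $e^{-\Omega(B)}$, a race has at most $B$ bad exchanges, and its winner has at least $7B$ good wins.

When the target fixes the winner of an exchange, it knows nothing about the inputs beyond $t$. Given the past, $t$ and the winner, a fixed pair in a good exchange therefore has unequal inputs with probability $t(4k-t)/\binom{4k}2\ge3/8$. Since $7\cdot3/8>2$, Azuma's inequality bounds by $e^{-\Omega(B)}$ the probability that a team reaches $7B$ good wins and this pair obtains fewer than $2B$ key bits from them. A union bound over races, teams and pairs completes the proof. ∎

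It remains to make the protocol supply its own secrets. A *kit* contains what a shield needs for $T$ exchanges: $2T$ coins of type $((4k+2)^2,4k+2)$, $MT$ coins of type $(4,4)$, and $MT$ indices.

For Section V, a kit may also contain $\lfloor\rho T\rfloor$ extra $(N^*,J^*)$-coins of some bias $\theta^*$, where $2\le J^*\le N^*$ and

$$\rho=\frac{k}{300\,D(N^*,J^*)} .$$

Each extra coin is played in a ***wide*** round, with $X=h-1+J^*\sigma$. If there are no extra coins, we put $N^*=\rho=0$.

A kit has $R=(4k+2)^2+6+N^*$ roles. We encode its coins by Lemma 2. We encode its indices in unary, padded to $3MT$ bits for each of their two holders. The encoding succeeds with probability $1-o(1)$ as $T\to\infty$. All message lengths are fixed in advance, and their sum is

$$\Lambda\le T\bigl(O(\log k)+16M\bigr)+\frac{kT}{300}\le\frac{kT}{150} \tag{2}$$

for $k\ge k_0$. Here $k_0$ is an absolute constant, which we also take large enough for Lemmas 3 and 5.

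Put $B=\lfloor\sqrt T\rfloor$. Pad each role's message and cut it into chunks of $B$ bits. This gives $L\le\Lambda/B+R$ chunks, in a fixed order. Form four disjoint teams, each with $k$ dealers and $R$ holders. Dealer $d$ assigns role $j$ to holder $j+d \pmod R$. When the dealers of a team send corresponding chunks, they thus address distinct holders. The teams exist, and padding is always possible, if

$$R+4k\le h/2 . \tag{3}$$

> **Algorithm 3: Epoch.** One team is the shield and holds $k$ kits.
>
> 1. Every dealer in the other three teams draws and encodes a new kit.
> 2. These teams run transfers, each offering its first undelivered chunks, until one team has been served $L$ times.
> 3. Two of them run exchanges with fresh uniform inputs, until the epoch has had exactly $kT$ exchanges.
> 4. The shield plays its $k\lfloor\rho T\rfloor$ wide rounds.
> 5. The team that was served $L$ times becomes the shield. The other new kits are discarded.

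**Theorem 6.** *Let $k\ge k_0$ and assume (3). Suppose that each action of the target has expected payoff at most $w$ in any balanced round, and at most $w^*$ in a wide round whose coin bit is independent of its view. Then*

$$v_{\rm rep}\le\frac{(2M+2)\,w+\rho\,w^*}{2M+2+\rho}.$$

*Proof.* Step 2 ends within $3L$ transfers. By Lemma 5 and (2), it uses at most $102LB\le102(kT/150+R\sqrt T)\le kT$ exchanges for large $T$. So the shield's kits suffice.

Run $K$ epochs. In the first, the shield uses fixed public values in place of coins and indices. This affects only the balance of the rounds, and not the other conclusions of Lemmas 4 and 5.

A *failure* is an unsuccessful encoding or a shortage of key bits. After a failure, a worker with no applicable instruction is honest. There are $3kK$ encodings and $O(\sqrt T)$ transfers. Hence, with the other parameters fixed, the failure probability tends to $0$ as $T\to\infty$, uniformly over the target's strategies.

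Consider the *ideal play*, in which an oracle repairs failures. It gives fresh shared key bits to any pair that lacks them. If an encoding fails, the dealer sends zeros, and the oracle gives the holders correct actions and indices for the values that the dealer drew. The real and ideal plays coincide unless a failure occurs.

We check the independence required by Lemma 4 in the ideal play. Before an exchange, let $\mathcal G$ be generated by the target's private randomness, all kits and their messages, and the vectors $\xi^1,\xi^2$ of all earlier exchanges. The target's view and the whole schedule so far are $\mathcal G$-measurable. We claim that, given $\mathcal G$, the unused key bits are independent and uniform. This follows by induction over exchanges.

- With fresh uniform inputs, the entries of $\xi^1,\xi^2$ are independent, with law $(1/4,1/2,1/4)$. Given these vectors, the dealers' inputs in the pairs with entry $0$ are independent and uniform.
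- In a message race, the entries are independent and uniform on $\{-1,0\}$, by the induction hypothesis. Conditioning on them determines only the key bits that are discarded.

Thus the law of $(\xi^1,\xi^2)$ given $\mathcal G$ is a product law that depends only on the public type of the exchange. In particular, it does not depend on the kits. The target's view therefore depends on the kits only through the coin bits and indices already played, and the unplayed ones keep their product law.

By Lemma 4, each ideal epoch after the first consists of $kT(2M+2)$ balanced rounds and $k\lfloor\rho T\rfloor$ wide rounds with fresh coins. Payoffs are bounded. So the expected average payoff over the $K$ real epochs exceeds the claimed bound by at most $O(1/K)+o(1)$. Let the punishers repeat this block forever, restarting with fresh randomness. Choosing $K$ large and then $T$ large proves the theorem. ∎

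## IV. Less Information Helps (constant penalties)

In this section $\lambda=0$ and $0\le\gamma<1$. Write $P_<$, $P_=$ and $P_>$ for the probabilities that $X<h$, $X=h$ and $X>h$. The target's two expected payoffs are $1-P_>$ and $1-P_<-\gamma$. Averaging them gives

$$\max_a\mathbb E\,u(a,X)\ge v^*+P_=/2 . \tag{4}$$

Both payoffs equal $v^*$ when $P_==0$ and $P_>=\theta$. Hence $v_{\rm cor}=v^*$.

The first lemma shows that counts help the punishers in systems of every size. It uses a two-worker perturbation in the spirit of Hoeffding [17].

**Lemma 7.** *For every odd $n\ge3$, $v_{\rm rep}<v_{\rm ind}$. For fixed $\gamma$, $v_{\rm ind}=v^*+\Theta(n^{-1/2})$.*

*Proof.* By continuity, some common cheating probability in $(0,1)$ makes the target indifferent. Its payoff is then less than $1-\gamma$, and equals $v^*+P_=/2\le v^*+\binom{2h}h4^{-h}$. So every optimal independent profile has $P_<,P_>>0$, and, as $n\to\infty$, $\min(P_<,P_>)\ge1-\theta-o(1)$.

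A sum of independent bits is unimodal, so on one side of $h$ all its atoms are at most $P_=$. By Chebyshev's inequality, $\min(P_<,P_>)\le(2C\sqrt n+1)P_=+1/(4C^2)$ for every $C>0$. Taking $C=(1-\theta)^{-1/2}$ and using (4) proves the estimate of $v_{\rm ind}$.

Now fix an optimal independent profile and two punishers, with cheating probabilities $p_1,p_2$. Let $(\pi_0,\pi_1,\pi_2)$ be the law of their sum, and let $r_j$ be the probability that $j$ of the other punishers cheat. The support of $X$ is an interval containing $h-1$ and $h+1$, so $r_{h-1}>0$. Newton's inequalities give $r_{h-1}^2>r_{h-2}r_h$. Hence there are $d_0,d_2>0$ with

$$r_{h-1}d_2-r_hd_0>0,\qquad r_{h-1}d_0-r_{h-2}d_2>0 . \tag{5}$$

Move mass $\varepsilon d_0$ from $\pi_1$ to $\pi_0$, and mass $\varepsilon d_2$ from $\pi_1$ to $\pi_2$. This raises $P_>$ and $P_<$ by $\varepsilon$ times the quantities in (5), so it lowers both payoffs.

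If $p_1\ne p_2$, then $\pi_1^2-4\pi_0\pi_2=(p_1-p_2)^2>0$. For small $\varepsilon$, the perturbed law is then still that of a sum of two independent bits, contradicting optimality. Thus all punishers use the same probability $q\in(0,1)$.

We construct a two-round strategy, to be repeated. In the first round, the punishers play the optimal profile. Let $A_1,A_2$ be the actions of two of them, and let $X$ and $Y$ refer to this round. In the second round the others use $q$, and these two cheat with probabilities

$$q'+\eta(A_1-c)\quad\text{and}\quad q'-\eta(A_2-c),$$

where $q',\eta,c$ depend on $Y$. Given $X$, the bits $A_1,A_2$ are exchangeable. So the target assigns probabilities $(1-q')^2+\eta^2\kappa$ and $q'^2+\eta^2\kappa$ to neither and both cheating, where $\kappa=-\mathbb E[(A_1-c)(A_2-c)\mid X]$. For counts not mentioned below, take $q'=q$ and $\eta=0$.

Suppose $n\ge5$. If $Y=2$, take $c=1/(2h-1)$. For both possibilities $X=1$ and $X=2$, we get the same value $\kappa=c/h-c^2>0$. Let $(\pi'_0,\pi'_1,\pi'_2)$ be the perturbed law above, and set

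$$q'=(1+\pi'_2-\pi'_0)/2,\qquad\eta^2\kappa=\pi'_0\pi'_2-\pi_1'^2/4>0 .$$

For small $\varepsilon$, the prescribed probabilities lie in $(0,1)$ and produce exactly this law. The event $Y=2$ has positive probability under either action of the target. Hence $v_{\rm rep}<v_{\rm ind}$.

Suppose $n=3$. Take $q'=q$ and a small $\eta>0$, with $c=c_0$ if $Y=1$ and $c=1-c_0$ if $Y=2$. Both second-round payoffs fall by $\eta^2c_0(1-c_0)$ when $X=1$. They rise by at most $\eta^2c_0^2$ otherwise. The expected decrease is at least $\eta^2[2q(1-q)c_0(1-c_0)-c_0^2]$, which is positive for small $c_0>0$. ∎

The next lemma shows that a small population cannot renew its secrets while punishing perfectly.

**Lemma 8.** *If $n\in\{3,5\}$, then $v_{\rm rep}>v^*$.*

*Proof.* Fix the punishers' strategies and let the target be myopic. Let $A_t$ be the punishers' action profile in round $t$, let $X_t$ be its sum, and let $Z_t=\mathbf 1[X_t>h]$. Superscripts denote histories. Given $X^{t-1}$, let $v^*+e_t$ be the target's expected payoff and let $b_t$ be the probability that $Z_t=1$. By (1) and (4), $|b_t-\theta|\le e_t$ and $\Pr(X_t=h)\le2\,\mathbb Ee_t$.

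For any horizon $\tau$, expanding $H(X^\tau)\le H(A^\tau)$ by the chain rule gives

$$\sum_t I(X_t;A^{t-1}\mid X^{t-1})\le\sum_tH(A_t\mid X_t,A^{t-1}).$$

Since $Z_t$ is a function of $X_t$, it follows that

$$\sum_t\mathbb EH_2(b_t)\le\sum_t\bigl[H(Z_t\mid A^{t-1})+H(A_t\mid X_t,A^{t-1})\bigr]. \tag{6}$$

Given $A^{t-1}$, the profile $A_t$ has a product law. For a product law $p$, put $\psi(p)=H(Z)+H(A\mid X)$. If $p$ never produces a tie, the support of $X$ is an interval on one side of $h$. Then at most $h-1\le1$ punishers randomize, so $\psi(p)=0$.

Let $\delta=H_2(\theta)/3>0$. By continuity and compactness, there is a constant $C$ with $\psi(p)\le\delta+C\Pr_p(X=h)$ for all $p$, and $H_2(b)\ge2\delta-C|b-\theta|$ for all $b$. With $\bar e=\tau^{-1}\sum_t\mathbb Ee_t$, inequality (6) gives $2\delta-C\bar e\le\delta+2C\bar e$. Hence $\bar e\ge\delta/(3C)$, for every horizon and all strategies of the punishers. ∎

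**Theorem 9.** *There is an absolute constant $n_0$ such that, for constant penalties with $0\le\gamma<1$ and odd $n\ge3$:*

1. *$v_{\rm rep}<v_{\rm ind}$;*
2. *$v_{\rm rep}>v_{\rm cor}$ if $n\le5$;*
3. *$v_{\rm rep}=v_{\rm cor}=(1-\gamma)/2$ if $n\ge n_0$.*

*In the last case, the infimum of a worker's Nash equilibrium payoffs is, in the original units, $(WB-WC-p_{\mathcal V}WP)/2$.*

*Proof.* The first two claims are Lemmas 7 and 8. For the third, apply Theorem 6 with $k=k_0$ and no extra coins. Condition (3) holds when $n$ exceeds an absolute constant, and both actions yield $v^*$ in a balanced round. The last statement follows from Lemma 1 by undoing the normalization. ∎

## V. The Limits of Secrecy (proportional penalties)

With proportional penalties, the punishers also care about the size of their majority, since each additional cheater increases the target's penalty. What matters is how far from its expectation they can secretly move the count. We fix $\gamma$ and $\lambda$ with

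$$\lambda>0,\qquad\lambda/2<\gamma<1-\lambda, \tag{7}$$

and let $n$ grow. Fixing $\lambda$ corresponds to a penalty of order $1/n$ per cheater. The lower bound on $\gamma$ gives our standing assumption for large $n$. The upper bound is a low-verification condition, under which mixing near a tie is harsher than having all punishers cheat.

**Lemma 10.** *For all strategies of the punishers, a myopic target, and every horizon $\tau$,*

$$\frac1\tau\sum_{t=1}^\tau\mathbb E\operatorname{Var}(X_t\mid X^{t-1})\le\frac{n\ln n}2 .$$

*Proof.* We measure information in nats. Let $\omega_i$ be all the private randomness of punisher $i$. Its action $A_{i,t}$ is a function of $\omega_i$ and $X^{t-1}$. The $\omega_i$ are independent and $X_t$ takes at most $n$ values, so

$$\sum_t\sum_iI(A_{i,t};X_t\mid X^{t-1})\le\sum_iI(\omega_i;X^\tau)\le H(X^\tau)\le\tau\ln n .$$

For any joint law of $2h$ bits $A_i$ with sum $X$, we have $X=\sum_i\mathbb E[A_i\mid X]$. The Cauchy–Schwarz and Pinsker inequalities then give

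$$\operatorname{Var}X\le n\sum_i\operatorname{Var}\mathbb E[A_i\mid X]\le\frac n2\sum_iI(A_i;X).$$

Apply this conditionally on $X^{t-1}$ and sum over $t$. ∎

The wide rounds of Section III attain this variance up to a constant factor, which yields matching bounds on the payoff.

**Theorem 11.** *For proportional penalties with fixed $\gamma,\lambda$ satisfying (7), as odd $n\to\infty$,*

$$v_{\rm cor}=v^*-\Theta(1),\qquad v_{\rm rep}=v^*-\Theta\Bigl(\sqrt{\tfrac{\log n}n}\Bigr),\qquad|v_{\rm ind}-v^*|=O\Bigl(\tfrac1{\sqrt n}\Bigr).$$

*The implied constants depend only on $\gamma$ and $\lambda$.*

*Proof.* We start with the lower bounds. Let $\zeta=(1-\gamma-\lambda)/2>0$. We claim that every law of $X$ satisfies

$$\max_a\mathbb E\,u(a,X)\ge v^*-\frac{\lambda}{2n}\sqrt{\frac{\operatorname{Var}X}{\zeta}} . \tag{8}$$

Put $\mu=\mathbb EX-h<n/2$. Honesty yields at least $P_<$, and cheating yields $1-P_<-\gamma-\lambda\mu/n$. If $P_<\le\zeta$, the latter is at least $v^*$. Otherwise Chebyshev's inequality gives $\mu\le\sqrt{\operatorname{Var}X/\zeta}$, and averaging the two payoffs gives (8).

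Independent punishers have $\operatorname{Var}X\le n/4$, so $v_{\rm ind}\ge v^*-O(n^{-1/2})$. Inequality (8), Lemma 10 and Jensen's inequality give $v_{\rm rep}\ge v^*-\lambda\sqrt{\ln n/(8\zeta n)}$. Also $v_{\rm cor}\ge0$.

For the upper bound on $v_{\rm ind}$, choose a common cheating probability with $P_>=\theta$. Then $P_==O(n^{-1/2})$. Since $\theta\ge1/2$, Chebyshev's inequality gives $\mu\ge-O(\sqrt n)$. Both payoffs are therefore at most $v^*+O(n^{-1/2})$.

Next, for $4\le J\le h+1$, put $\delta_J=\lambda\theta J/(4n)$, which is less than $1-\theta$. Let $X=h-1+J\sigma$, where $\sigma$ has bias $\theta+\delta_J$. Then

$$\mathbb E\,u(0,X)=v^*-\delta_J,\qquad\mathbb E\,u(1,X)\le v^*-3\delta_J+\lambda/n\le v^*-\delta_J . \tag{9}$$

Taking $J=h+1$ proves the upper bound on $v_{\rm cor}$.

Finally, apply Theorem 6 with

$$k=\lfloor n^{1/3}\rfloor,\quad N^*=\lfloor n/10\rfloor,\quad J^*=\lfloor\sqrt{n\log n}\rfloor,\quad\theta^*=\theta+\delta_{J^*}.$$

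Condition (3) holds for large $n$. Since $D(N^*,J^*)=\Theta(\log n)$, both $\rho$ and $M$ are $\Theta(k/\log n)$. The fraction of wide rounds is thus bounded away from zero. By (9), we may take $w^*=v^*-\Theta(\sqrt{\log n/n})$. By (1), we may take $w=v^*+\lambda(4k+1)/n=v^*+O(n^{-2/3})$. Hence $v_{\rm rep}\le v^*-\Omega(\sqrt{\log n/n})$. ∎

## VI. Conclusions

When verification is rare, a master who publishes counts instead of names gives the workers a stronger threat against each other. With constant penalties and sufficiently many workers, the counts are worth as much to the punishers as a trusted mediator. With proportional penalties in the range (7), the information carried by a count limits the gain to order $\sqrt{\log n/n}$, and this order is attained.

The constant $n_0$ given by our proof is far beyond any practical system, while Lemma 8 excludes only $n\le5$. The true threshold remains open. Our results also concern Nash equilibria under the limit of means, in which the worker to be punished is designated in advance. Describing all equilibrium payoffs would require handling deviators whom the counts do not identify, and we have not addressed sequential rationality of the punishers.
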